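\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Caching With Small Buffers: The Exact Rate Just Beyond Cache Size $1/K$ for $2N\le K\le N(N+1)/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a caching system with $N$ files and $K\ge N$ users, Chen, Fan and Letaief showed that the optimal peak rate equals the cut-set bound $N(1-M)$ when the cache size $M$ is at most $1/K$. The next segment of the tradeoff has since been found for $K\le 2N-1$. We treat $N\ge3$ and $K\ge 2N$. A linear scheme that aligns all unwanted files in one dimension of each cache is shown to achieve the rate $\frac{N(K-1)}{K+1}\big(1+\frac2K-M\big)$ for $\frac1K\le M\le\frac1K+\frac{K+1}{(2N-3)K(K-1)}$. A new lower bound shows that, on this interval, the rate is optimal among all schemes, linear or not, whenever $2N\le K\le N(N+1)/2$. For every larger $K$ and on the same interval, no scheme can remove more than a fraction $1/(N^2-N+1)$ of the gap between this rate and $N(1-M)$.
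\end{abstract}

\section{Introduction}
In a caching system, the users store functions of a file library before their requests are known. Once the requests arrive, the server meets all of them with one broadcast. Maddah-Ali and Niesen \cite{MN} asked for the smallest worst-case broadcast rate as a function of the cache size. The answer is known when the caches hold uncoded pieces of files \cite{WTP,YMA}. Without this restriction it is known within a factor of about two \cite{YMA2}, but exactly only in special cases.

Coding in the caches matters when the caches are small and the number $K$ of users is at least the number $N$ of files. Chen, Fan and Letaief \cite{CFL} let each user store sums of subfiles of all the files, and thereby attained the cut-set bound for every cache size $M\le1/K$. Coded placements for larger caches were given in \cite{SG,AG,TC,GV,ZT}. G\'omez-Vilardeb\'o \cite{GV} showed that his scheme is optimal up to $M=1/(N-1)$ when $K=N$; see also \cite{MT}. Tian \cite{Tian} settled the system with two files and three users. The closest work to ours is that of Vijith Kumar, Rai and Jacob \cite{VRJ}, who proved that the scheme of \cite{GV} is optimal for $1/K\le M\le N/(K(N-1))$ whenever $N\le K\le 2N-1$. For $K\ge 2N$ their lower bound does not meet the known schemes. To our knowledge, the optimal rate immediately to the right of $M=1/K$ has not been determined for any system with $N\ge3$ and $K\ge2N$.

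Here we determine it for $2N\le K\le N(N+1)/2$. The number of users for which the result of \cite{CFL} has an exact continuation thus grows from linear to quadratic in $N$. For $N\ge3$ and all larger $K$, we determine the excess over the cut-set bound just beyond $1/K$ up to a relative error of $1/(N^2-N+1)$.

Both a new scheme and a new lower bound are needed. The scheme uses subfiles assigned to single users, as in \cite{CFL}, and subfiles assigned to pairs of users, as in \cite{MN,TC}. With pairs alone, the scheme of Tian and Chen \cite{TC} spends one cache symbol on each of the $N-1$ unwanted files. We code the two kinds of subfiles jointly, so that all the unwanted files together cost one symbol. This is an instance of interference alignment \cite{MMK,CJ}. The lower bound, like that of \cite{VRJ}, studies the caches when all files but one are known. It combines inequalities from demands of different types, whose role in outer bounds was explored computationally in \cite{Tian}.

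\section{Problem Setting}
Write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. A server holds $N$ independent files $W_1,\dots,W_N$, each consisting of $F$ uniform bits. In the placement phase, user $k\in[K]$ stores a function $Z_k$ of the files. In the delivery phase, a demand $d=(d_1,\dots,d_K)\in[N]^K$ is announced and the server broadcasts a function $X_d$ of the files. User $k$ must recover $W_{d_k}$ from $Z_k$ and $X_d$.

A cache-rate pair $(M,R)$ is \emph{achievable} if, for every $\epsilon>0$ and all large $F$, there is a scheme with caches of at most $(M+\epsilon)F$ bits, broadcasts of at most $(R+\epsilon)F$ bits, and error probability at most $\epsilon$ for every demand. The encoders and decoders are arbitrary. The optimal peak rate $R^*(M)$ is the smallest $R$ for which $(M,R)$ is achievable. By memory sharing, the achievable pairs form a convex set. The main result of \cite{CFL} is that, for $K\ge N$,
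\begin{equation}\label{eq:CFL}
R^*(M)=N(1-M),\qquad 0\le M\le 1/K.
\end{equation}

From now on we assume that $N\ge3$ and $K\ge2N$. We put
\begin{equation}\label{eq:M1}
M_1=\frac1K+\frac{K+1}{(2N-3)K(K-1)},\qquad \Gamma=\frac{K(K+1)}{2N},
\end{equation}
and we denote the rate of our scheme on $[1/K,M_1]$ by
\begin{equation}\label{eq:R}
R(M)=N(1-M)+\frac{KM-1}{\Gamma}
=\frac{N(K-1)}{K+1}\left(1+\frac2K-M\right).
\end{equation}

\section{Main Results}
\begin{thm}\label{thm:1}
For $N\ge3$ files and $K\ge2N$ users, the cache-rate pair
\[
\left(M_1,\;N-\frac{2N(N-1)}{(2N-3)K}\right)
\]
is achievable by a linear scheme. Moreover, $R^*(M)\le R(M)$ for all $M\in[1/K,M_1]$.
\end{thm}

\begin{thm}\label{thm:2}
For $N\ge3$ files, $K\ge2N$ users and $M\ge1/K$,
\begin{equation}\label{eq:converse}
R^*(M)\ge N(1-M)+\frac{KM-1}{\Gamma+E},
\end{equation}
where
\begin{equation}\label{eq:E}
E=\frac{1}{N(N-1)}\sum_{s\ge1}\left(K-\binom N2-sN\right)^+ .
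\end{equation}
\end{thm}

\begin{thm}\label{thm:3}
For $N\ge3$ files and $2N\le K\le N(N+1)/2$ users,
\[
R^*(M)=\frac{N(K-1)}{K+1}\left(1+\frac2K-M\right),\qquad \frac1K\le M\le M_1 .
\]
\end{thm}

\begin{thm}\label{thm:4}
For $N\ge3$ files, any number $K\ge2N$ of users and $M\in[1/K,M_1]$,
\[
0\le R(M)-R^*(M)\le\frac{R(M)-N(1-M)}{N^2-N+1}\le\frac{2}{(N^2-N+1)K(K-1)} .
\]
\end{thm}

To compare with earlier results, it is convenient to attach to a pair $(M,R)$ with $M>1/K$ the ratio
\[
\gamma(M,R)=\frac{KM-1}{R-N(1-M)} .
\]
At a given cache size, a larger ratio means a lower rate. Our scheme has $\gamma=\Gamma$.

The scheme of \cite{GV} achieves the pairs $\big(\frac{N}{Kg},\,N-\frac{N(N+1)}{K(g+1)}\big)$ for $g\in[N]$. The value $g=N$ gives the endpoint of \eqref{eq:CFL}, and the other values have
\begin{equation}\label{eq:GV}
\gamma=\frac{K(g+1)}{N}\le K.
\end{equation}
The scheme of \cite{TC} achieves the pairs $\big(\frac{t((N-1)t+K-N)}{K(K-1)},\,\frac{N(K-t)}{K}\big)$ for $0\le t\le K$. The values $t=0,1$ give \eqref{eq:CFL}, and the other values have
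\begin{equation}\label{eq:TC}
\gamma=\frac{K((N-1)t+K-1)}{N(N-1)t}\le\frac{K(K+2N-3)}{2N(N-1)} .
\end{equation}
An inequality of the form $KM-1\le\gamma_0\,(R-N(1-M))$ is preserved by memory sharing. Hence, on $(1/K,M_1]$, our scheme reduces the excess over $N(1-M)$ of any mixture of these two schemes by a factor of at least
\[
\min\left(\frac{K+1}{2N},\;\frac{(N-1)(K+1)}{K+2N-3}\right)>1 .
\]
This factor is about $N/4$ at $K=N(N+1)/2$ for large $N$, and it tends to $N-1$ as $K\to\infty$. In particular, the condition $K\le2N-1$ in the optimality result of \cite{VRJ} cannot be relaxed.

On the converse side, the bound of \cite{VRJ} for $K\ge2N$ reads $\gamma\le K(K+3-2N)/2$. Theorem~\ref{thm:2} replaces the right side by $\Gamma+E$. We shall see that $\Gamma+E\le\frac76\Gamma$, so the new bound is strictly stronger for all $N\ge3$ and $K\ge2N$. For example, for $N=10$ and $K=55$, the results above place the largest possible value of $\gamma$ between $55$ and $1045$. Theorems~\ref{thm:1} and~\ref{thm:2} show that it is $154$.

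\section{Examples}
The smallest system covered by Theorem~\ref{thm:3} has three files and six users. We use it to illustrate both halves of the argument.

{\bf Example 1.} Let $N=3$ and $K=6$, call the files $A,B,C$, and work over $\F_7$. We describe how the pair $(11/45,7/3)$ is achieved. Let $V$ be the plane of vectors $x\in\F_7^3$ with $x[1]+x[2]+x[3]=0$. Each file is an array of $30$ vectors of $V$, indexed by the ordered pairs $(k,j)$ of distinct users, subject to
\[
A_{kj}[1]=-A_{jk}[1],\qquad B_{kj}[2]=-B_{jk}[2],\qquad C_{kj}[3]=-C_{jk}[3].
\]
A file therefore has $60-15=45$ free symbols. User $k$ stores $11$ symbols, namely
\[
A_{kj}+B_{kj}+C_{kj}\quad(j\ne k),\qquad
\sum_{j\ne k}\big(A_{kj}[1]+B_{kj}[2]+C_{kj}[3]\big).
\]

Suppose that the requests are $(A,B,B,C,C,C)$, and consider user $1$. Put
\[
v_{12}=v_{13}=\tfrac12(-1,1,0),\qquad v_{14}=v_{15}=v_{16}=\tfrac13(-1,0,1).
\]
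The server sends $35$ symbols of each file, which are listed in Section~\ref{sec:scheme}. They determine $B_{1j}-\alpha v_{1j}$ and $C_{1j}-\alpha' v_{1j}$ for all $j\ne1$, where $\alpha=2B_{12}[2]$ and $\alpha'=3C_{14}[3]$. The two unknowns $\alpha$ and $\alpha'$ enter the cache of user $1$ only through their sum $T$. After removing the known terms, this user has
\[
A_{1j}+Tv_{1j}\quad(j\ne1),\qquad \sum_{j\ne1}A_{1j}[1]+T .
\]
Subtracting the first coordinates of the five vectors from the last symbol gives $3T$. So the user finds $T$, and then the ten symbols of $A_{12},\dots,A_{16}$. Together with the $35$ transmitted symbols of $A$, they determine $A$. The other users decode in the same way, and the rate is $105/45=7/3$.

{\bf Example 2.} For the same system we outline the matching bound. Take a scheme that is symmetric in the users and the files, measure entropy in files, and put
\[
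\delta=R-3(1-M),\qquad e_j=M-H(Z_j\mid Z_1,\dots,Z_{j-1},B,C).
\]
The chain rule gives $6M-1\le e_1+\dots+e_6$. Lemma~\ref{lem:basic} below attaches to each demand that requests all three files some nonnegative numbers $c,\iota_1,\iota_2,\iota_3$ with sum $\delta$. If the files are requested by one, two and three users respectively, the lemma gives
\[
e_1\le c+\iota_1,\qquad e_2\le c+\iota_1+\iota_2,\qquad e_6\le c+\iota_1+2\iota_2+3\iota_3 .
\]
Hence $e_1+e_2+e_6\le3\delta$. If each file is requested by two users, it gives, with the numbers belonging to that demand,
\[
e_3\le c+\iota_1+\iota_2+\iota_3,\quad e_4\le c+2\iota_1+\iota_2+\iota_3,\quad e_5\le c+\iota_1+2\iota_2+2\iota_3 .
\]
Hence $e_3+e_4+e_5\le4\delta$. Altogether $6M-1\le7\delta$, that is,
\[
15M+7R\ge20 .
\]
Equality holds at the pair $(1/6,5/2)$ of \cite{CFL} and at the pair $(11/45,7/3)$ of Example~1.

\section{Proof of Theorems}
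We first construct the scheme, then prove the lower bound, and finally compare the two. For a demand $d$, we call $S_n=\{k:d_k=n\}$ the $n$th \emph{group} and write $g_n=|S_n|$.

\subsection{Proof of Theorem \ref{thm:1}}\label{sec:scheme}
Let $\F$ be a prime field with more than $K$ elements. We give a zero-error linear scheme over $\F$. Applying it to long blocks gives schemes for binary files with vanishing overhead. Let
\[
V=\{x\in\F^N: x[1]+\dots+x[N]=0\}.
\]
For each $n$, let $\lambda_n:V\to\F^{N-2}$ delete coordinate $n$ and one other fixed coordinate. Then $x\mapsto(x[n],\lambda_nx)$ is an isomorphism from $V$ onto $\F^{N-1}$.

\emph{Placement.} File $n$ is split into one symbol $w^n_{kj}$ for each pair $k<j$ of users, and one block $p^n_k\in\F^{(N-2)(K-1)}$ for each user $k$. Its length is
\[
L=\binom K2+K(N-2)(K-1)=(2N-3)\binom K2 .
\]
Set $w^n_{jk}=-w^n_{kj}$. Define vectors $u^n_{kj}\in V$, for $k\ne j$, by
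\[
u^n_{kj}[n]=w^n_{kj},\qquad (\lambda_nu^n_{kj})_{j\ne k}=p^n_k .
\]
User $k$ stores
\begin{equation}\label{eq:cache}
z_{kj}=\sum_{n=1}^Nu^n_{kj}\in V\quad(j\ne k),\qquad
z_k=\sum_{n=1}^N\sum_{j\ne k}u^n_{kj}[n]\in\F .
\end{equation}
These are $(N-1)(K-1)+1=M_1L$ symbols.

\emph{Delivery.} Suppose first that every file is requested. The server treats each file $n$ separately. It fixes a user $\ell\in S_n$, puts $\phi_k=1$ for $k\in S_n$ and $\phi_k=0$ otherwise, and sends
\begin{align}
&w^n_{kj}-\phi_kw^n_{\ell j}+\phi_jw^n_{\ell k}, && k<j,\quad k,j\ne\ell,\label{eq:tx1}\\
&p^n_k-p^n_\ell, && k\in S_n\setminus\{\ell\},\label{eq:tx2}\\
&p^n_k-g_nw^n_{k\ell}\,(\lambda_nv_{kj})_{j\ne k}, && k\notin S_n .\label{eq:tx3}
\end{align}
Here, with $\varepsilon_1,\dots,\varepsilon_N$ the standard basis of $\F^N$,
\[
v_{kj}=\frac{\varepsilon_{d_j}-\varepsilon_{d_k}}{g_{d_j}}\in V .
\]
The vectors $v_{kj}$ do not depend on $n$, and this is what produces the alignment. For $n\ne d_k$ we have $v_{kj}[n]=\phi_j/g_n$. Since the coordinates of $v_{kj}$ sum to zero, it follows that
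\begin{equation}\label{eq:vsum}
\sum_{j\ne k}v_{kj}[n]=\begin{cases}1,&n\ne d_k,\\ -(N-1),&n=d_k.\end{cases}
\end{equation}

The number of symbols sent for each file is
\[
\binom{K-1}2+(N-2)(K-1)^2=L-(N-1)(K-1).
\]
The rate is therefore
\[
R_1=N-\frac{N(N-1)(K-1)}{L}=N-\frac{2N(N-1)}{(2N-3)K}.
\]
If some file is not requested, the server sends the requested files in full. This costs at most $N-1$, and $N-1\le R_1$ because $K\ge2N$ and $2N-3\ge N-1$.

\emph{Decoding.} Consider again a demand that requests every file. By linearity, it is enough to prove that if the broadcast and the cache of user $k$ are zero, then file $d_k$ is zero.

Assume that the broadcast is zero. For a file $n$, with $\ell$ and $\phi$ as above, put $\xi_\ell=0$ and $\xi_j=w^n_{\ell j}$ for $j\ne\ell$. By \eqref{eq:tx1} and antisymmetry,
\begin{equation}\label{eq:w}
w^n_{ij}=\phi_i\xi_j-\phi_j\xi_i\qquad\text{for all } i\ne j .
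\end{equation}
Suppose that $n\ne d_k$, and put $\alpha_n=g_nw^n_{k\ell}=-g_n\xi_k$. Then \eqref{eq:w} gives $u^n_{kj}[n]=\alpha_nv_{kj}[n]$, and \eqref{eq:tx3} gives $\lambda_nu^n_{kj}=\alpha_n\lambda_nv_{kj}$. Hence
\begin{equation}\label{eq:align}
u^n_{kj}=\alpha_nv_{kj}\qquad(n\ne d_k,\ j\ne k).
\end{equation}

Now assume that the cache of user $k$ is zero too, and let $T=\sum_{n\ne d_k}\alpha_n$. From $z_{kj}=0$ and \eqref{eq:align} we get $u^{d_k}_{kj}=-Tv_{kj}$. By \eqref{eq:vsum},
\[
0=z_k=T+(N-1)T=NT .
\]
Since $N\ne0$ in $\F$, we have $T=0$. Thus $u^{d_k}_{kj}=0$ for all $j\ne k$.

Finally, take $n=d_k$. We have shown that $p^n_k=0$ and that $w^n_{kj}=0$ for all $j\ne k$. By \eqref{eq:w}, the latter says that $\xi_j=\phi_j\xi_k$ for all $j\ne k$. We have $\xi_k=0$: this holds by definition if $k=\ell$, and otherwise it follows by taking $j=\ell$. So all $\xi_j$ vanish, and hence so do all $w^n_{ij}$. Then \eqref{eq:tx2} gives $p^n_i=0$ for $i\in S_n$, and \eqref{eq:tx3} gives $p^n_i=0$ for $i\notin S_n$. File $d_k$ is therefore zero, and $(M_1,R_1)$ is achievable.

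The symbol counts above give
\begin{equation}\label{eq:endpoint}
R_1-N(1-M_1)=\frac NL,\qquad KM_1-1=\frac{K(K+1)}{2L},
\end{equation}
so $R_1=R(M_1)$. The pair $(1/K,R(1/K))$ is achievable by \eqref{eq:CFL}. Memory sharing between the two pairs completes the proof.

\subsection{Proof of Theorem \ref{thm:2}}
Let $(M,R)$ be achievable. Take a sequence of schemes with $\epsilon\to0$ and $F\to\infty$. Divide all joint entropies of the finitely many variables $W_n,Z_k,X_d$ by $F$, and pass to a convergent subsequence. Following the symmetry reduction of \cite{Tian}, average the limit over all permutations $\pi$ of the users and $\sigma$ of the files, which act by
\[
W_n\mapsto W_{\sigma(n)},\qquad Z_k\mapsto Z_{\pi(k)},\qquad X_d\mapsto X_{\sigma\circ d\circ\pi^{-1}} .
\]
Denote the resulting set function by $H$. It is invariant under these permutations and satisfies Shannon's inequalities. Any $i$ files have joint entropy $i$, and every variable has entropy zero given all the files. Furthermore,
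\[
H(Z_k)\le M,\qquad H(X_d)\le R,\qquad H(W_{d_k}\mid Z_k,X_d)=0,
\]
the last by Fano's inequality. We use nothing else about the schemes.

Let $W_{-n}$ denote all files other than $W_n$. Put
\[
\delta=R-N(1-M),\qquad e_j=M-H(Z_j\mid Z_1,\dots,Z_{j-1},W_{-1}),\qquad x_j=e_j-\frac{j\delta}{N}.
\]
Since $H(Z_1,\dots,Z_K\mid W_{-1})\le1$, the chain rule gives
\[
KM-1\le\sum_{j=1}^Ke_j=\Gamma\delta+\sum_{j=1}^Kx_j .
\]
The theorem will therefore follow from
\begin{equation}\label{eq:goal}
\sum_{j=1}^Kx_j\le E\delta .
\end{equation}

\emph{Step 1: the inequalities given by one demand.}
A \emph{type} is a vector $g=(g_1,\dots,g_N)$ of positive integers with sum $K$. An integer vector $a$ is \emph{admissible} for $g$ if $0\le a_n\le g_n$ for all $n$ and at least one entry of $a$ equals $1$. We write $|a|$ for the sum of the entries of $a$. The count in the next lemma is similar in spirit to the cut-set bound for regenerating codes \cite{DGWWR}.

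\begin{lem}\label{lem:basic}
For every type $g$ there are nonnegative numbers $c,\iota_1,\dots,\iota_N$ with sum $\delta$ such that $\iota_n=\iota_{n'}$ whenever $g_n=g_{n'}$, and
\begin{equation}\label{eq:basic}
e_{|a|}\le c+\sum_{n=1}^Na_n\iota_n\qquad\text{for every admissible }a .
\end{equation}
\end{lem}

\begin{IEEEproof}
Fix a demand $d$ with group sizes $g$ and write $X=X_d$. Define
\[
\iota_n=M-H(W_n\mid X),\qquad c=\delta-\sum_n\iota_n .
\]
Exchanging two groups of equal size together with their files fixes $X$, so these groups have the same $\iota_n$. If $d_k=n$, the decoding condition gives
\begin{equation}\label{eq:slack}
0\le H(Z_k\mid X,W_n)=H(Z_k\mid X)-H(W_n\mid X)\le\iota_n .
\end{equation}
We also have
\begin{equation}\label{eq:joint}
\sum_n(M-\iota_n)\ge H(W_1,\dots,W_N\mid X)\ge N-R=NM-\delta ,
\end{equation}
so $c\ge0$. The second inequality in \eqref{eq:joint} and subadditivity give
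\begin{equation}\label{eq:cond}
H(W_n\mid X,W_{-n})\ge NM-\delta-\sum_{i\ne n}(M-\iota_i)=M-c-\iota_n .
\end{equation}

Let $a$ be admissible, with $a_n=1$. Choose a user $u\in S_n$ and a set $J$ consisting of $a_i$ users of $S_i$ for each $i\ne n$. By symmetry, and because user $u$ decodes $W_n$,
\begin{align*}
M-e_{|a|}&=H(Z_u\mid Z_J,W_{-n})\ge H(Z_u\mid X,Z_J,W_{-n})\\
&\ge H(W_n\mid X,Z_J,W_{-n})\\
&\ge H(W_n\mid X,W_{-n})-\sum_{k\in J}H(Z_k\mid X,W_{-n}).
\end{align*}
Every user in $J$ requests a file in $W_{-n}$. So by \eqref{eq:slack} and \eqref{eq:cond}, the last line is at least $M-c-\iota_n-\sum_{i\ne n}a_i\iota_i$.
\end{IEEEproof}

In particular $\delta\ge0$. Write $m=N-1$ and $K=qN+r$ with $0\le r<N$, so that $m\ge2$ and $q\ge2$. We partition $[K]$ into the blocks
\begin{align*}
B_s&=I_s\cup\{K-s+1\},\qquad I_s=\{(s-1)m+1,\dots,sm\}\qquad(1\le s\le q-1),\\
B_q&=\{(q-1)m+1,\dots,K-q+1\}.
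\end{align*}
The block $B_q$ has $N+r$ elements. Every element of $B_2,\dots,B_q$ is at least $N$. We bound the sum of $x_j$ over each block by using a type suited to that block.

\emph{Step 2: the blocks $B_1,\dots,B_{q-1}$.}

\begin{lem}\label{lem:outer}
Either $\sum_{j=1}^Kx_j\le0$, or for every $s\in[q-1]$,
\begin{equation}\label{eq:block}
\sum_{j\in B_s}x_j\le\frac{\delta}{N(N-1)}\left(K-\binom N2-sN\right)^+ .
\end{equation}
\end{lem}

\begin{IEEEproof}
Fix $s\in[q-1]$ and write $K-s=bm+t$ with $0\le t<m$. Since $K-s\ge qm$, we have $b\ge q>s$. Apply Lemma~\ref{lem:basic} to a type in which the first group has size $s$, while $t$ of the other groups have size $b+1$ and the rest have size $b$. Put
\[
\beta=\frac1m\sum_{n=2}^N\iota_n,\qquad \eta=(\iota_2-\beta,\dots,\iota_N-\beta),\qquad \theta=\beta-\frac\delta N .
\]
Then $c+\iota_1=\delta-m\beta\ge0$, and hence
\begin{equation}\label{eq:theta}
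\theta\le\frac{\delta}{N(N-1)} .
\end{equation}
Let $a=(a_1,y)$ be admissible with $a_1\ge1$ and $|a|=j$. Using $c+a_1\iota_1\le a_1(\delta-m\beta)$ in \eqref{eq:basic}, we obtain
\begin{equation}\label{eq:xy}
x_j\le(j-a_1N)\theta+y\cdot\eta .
\end{equation}

The term $y\cdot\eta$ accounts for the unequal sizes of the last $m$ groups, and we control it as follows. For $0\le v\le m$, let $P(v)$ be the sum of the $v$ smallest entries of $\eta$. This function is convex and $P(0)=P(m)=0$, so $P\le0$. Extend $P$ to all integers with period $m$. Then
\begin{equation}\label{eq:super}
P(u)+P(v)\le P(u+v).
\end{equation}
Indeed, for $0\le u,v\le m$, convexity bounds the left side by $P(0)+P(u+v)$ if $u+v\le m$, and by $P(m)+P(u+v-m)$ otherwise.

Given $y\in\{0,\dots,b\}^m$, permute its entries so that they are ordered oppositely to those of $\eta$. Summing over level sets and using \eqref{eq:super} then gives
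\begin{equation}\label{eq:sort}
y\cdot\eta=\sum_{h=1}^bP\big(\#\{n:y_n\ge h\}\big)\le P(|y|).
\end{equation}

We claim that
\begin{align}
x_j&\le(j-N)\theta+P(j-1), &&1\le j\le bm+1,\label{eq:low}\\
x_j&\le(j-N)\theta-P(1-j), &&bm+1\le j\le K-s+1,\label{eq:high}\\
x_j&\le(j-sN)\theta+P(j-s), &&j\in I_s.\label{eq:full}
\end{align}
For \eqref{eq:low}, take $a_1=1$ and any $y\in\{0,\dots,b\}^m$ with $|y|=j-1$, and use \eqref{eq:xy} and \eqref{eq:sort}.

For \eqref{eq:high}, put $u=j-1-bm$, so that $0\le u\le t$. Take $a_1=1$, and let $y$ equal $b+1$ on $u$ of the groups of size $b+1$ and $b$ elsewhere. The entries of $\eta$ sum to zero, so $y\cdot\eta$ is minus a sum of $m-u$ of them. It is thus at most $-P(m-u)=-P(1-j)$.

For $s=1$, \eqref{eq:full} is a case of \eqref{eq:low}. For $s\ge2$ and $j\in I_s$ we have
\[
1\le(s-1)(m-1)\le j-s\le s(m-1)\le b(m-1).
\]
So there is a vector $y\in\{0,\dots,b\}^m$ with $|y|=j-s$ and with an entry equal to $1$. The vector $(s,y)$ is admissible however the entries of $y$ are permuted. Now \eqref{eq:full} follows from \eqref{eq:xy} and \eqref{eq:sort}.

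The set $I_s$ is a complete system of residues modulo $m$. Suppose that we sum either \eqref{eq:low} or \eqref{eq:full} over $I_s$ and add \eqref{eq:high} for $j=K-s+1$. The terms involving $P$ then add up to
\[
\sum_{v=0}^{m-1}P(v)-P(s-K)\le0,
\]
and may be dropped. There are three cases.

If $\theta\ge0$, we use \eqref{eq:full} on $I_s$. Since $\sum_{j\in I_s}(sN-j)=sm+\binom m2$, we get
\[
\sum_{j\in B_s}x_j\le\left(K-s+1-N-sm-\binom m2\right)\theta=\left(K-\binom N2-sN\right)\theta .
\]
Together with \eqref{eq:theta}, this gives \eqref{eq:block}.

If $\theta<0$ and $s\ge2$, we use \eqref{eq:low} on $I_s$. This gives $\sum_{j\in B_s}x_j\le\theta\sum_{j\in B_s}(j-N)\le0$, so \eqref{eq:block} holds again.

If $\theta<0$ and $s=1$, we use \eqref{eq:low} for all $j\le bm+1$ and \eqref{eq:high} for the remaining $t$ values of $j\in[K]$. This gives
\[
\sum_{j=1}^Kx_j\le\frac{K(K+1-2N)}2\,\theta+\sum_{v=0}^{bm}P(v)-\sum_{u=1}^tP(-u).
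\]
The first term is negative because $K\ge2N$. The residues of $-1,\dots,-t$ are distinct, and each of them occurs in the first sum of $P$-values, whose terms are all nonpositive. Hence $\sum_{j=1}^Kx_j\le0$, which is the first alternative of the lemma.
\end{IEEEproof}

\emph{Step 3: the block $B_q$.}

\begin{lem}\label{lem:middle}
We have $\sum_{j\in B_q}x_j\le0$.
\end{lem}

\begin{IEEEproof}
Apply Lemma~\ref{lem:basic} to a type with $r$ \emph{large} groups of size $q+1$ and $\rho=N-r$ \emph{small} groups of size $q$. Let $\bar\iota=(\delta-c)/N$ be the mean of the $\iota_n$. For an admissible $a$ with $|a|=j\ge N$, inequality \eqref{eq:basic} gives
\begin{equation}\label{eq:mean}
x_j\le c\left(1-\frac jN\right)+\sum_na_n(\iota_n-\bar\iota)\le\sum_na_n(\iota_n-\bar\iota).
\end{equation}
An admissible vector of sum $j$ with an entry $1$ in a small group exists for every $1\le j\le K-q+1$. If $r=0$, all the $\iota_n$ are equal, and the lemma follows.

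Let $r\ge1$. There is a real number $\tau$ such that $\iota_n-\bar\iota$ equals $\rho\tau$ on the large groups and $-r\tau$ on the small groups. If $A$ denotes the sum of the entries of $a$ on the small groups, \eqref{eq:mean} becomes
\begin{equation}\label{eq:tau}
x_j\le\tau(\rho j-NA).
\end{equation}

Suppose that $\tau\le0$. For $j\in B_q$, place the entry $1$ in a small group, and distribute the other $j-1$ units by filling the large groups first. Then $A=\max(1,\,j-r(q+1))$. Since $N\le j\le N(q+1)$, we have $NA\le\rho j$ in both cases. Thus $x_j\le0$ for each $j\in B_q$.

Suppose that $\tau>0$. For $j\le K-q$, place the entry $1$ in a large group and fill the small groups first, so that $A=\min(j-1,\rho q)$. For $j=K-q+1$, place the entry $1$ in a small group and fill all the other groups, so that $A=\rho q-(q-1)$. Let $D_j=\rho j-NA$ for these choices. By \eqref{eq:tau}, it suffices to show that $\sum_{j\in B_q}D_j\le0$.

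Put
\[
j_0=K-q+1-2r=\rho q+(q-1)(r-1).
\]
This number lies in $B_q$, because $2r<N+r$. For $j_0<j\le K-q$ we have $j-1\ge\rho q$, and so $D_j=\rho(j-Nq)$. For $j=K-q+1$ we have $D_j=\rho(j-Nq)+N(q-1)$. As $j$ runs over these $2r$ values, $j-Nq$ runs from $2-q-r$ to $r-q+1$. Using $\rho r\ge N-1$, we get
\begin{equation}\label{eq:tail}
\sum_{j=j_0+1}^{K-q+1}D_j=N(q-1)-\rho r(2q-3)\le1-(q-2)(N-2)\le1 .
\end{equation}
The other elements of $B_q$ satisfy $N\le j\le j_0<Nq$, so
\[
D_j=\max\big(N-rj,\;\rho(j-Nq)\big)\le0 .
\]
Moreover $rj_0>N$. This is clear if $r\ge2$, and if $r=1$ then $j_0=q(N-1)\ge2N-2>N$. Hence the integer $D_{j_0}$ is at most $-1$, which offsets \eqref{eq:tail}.
\end{IEEEproof}

If the first alternative of Lemma~\ref{lem:outer} holds, then \eqref{eq:goal} follows from $E\delta\ge0$. Otherwise we sum \eqref{eq:block} over $s\in[q-1]$ and add the inequality of Lemma~\ref{lem:middle}, which again gives \eqref{eq:goal}. This completes the proof of Theorem~\ref{thm:2}.

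\subsection{Proof of Theorem \ref{thm:3} and Theorem \ref{thm:4}}
If $K\le N(N+1)/2=\binom N2+N$, every term of \eqref{eq:E} vanishes. The lower bound \eqref{eq:converse} is then equal to $R(M)$, which is achievable on $[1/K,M_1]$ by Theorem~\ref{thm:1}. This proves Theorem~\ref{thm:3}.

For general $K$,
\[
N(N-1)E\le\sum_{s\ge1}(K-sN)^+\le\int_0^\infty(K-sN)^+\,ds=\frac{K^2}{2N}\le\Gamma .
\]
Thus $\Gamma+E\le\frac{N^2-N+1}{N(N-1)}\,\Gamma\le\frac76\Gamma$, and Theorem~\ref{thm:2} yields
\[
R^*(M)-N(1-M)\ge\left(1-\frac1{N^2-N+1}\right)\big(R(M)-N(1-M)\big).
\]
With Theorem~\ref{thm:1}, this gives the first two inequalities of Theorem~\ref{thm:4}. For the third, \eqref{eq:R} and \eqref{eq:endpoint} show that on $[1/K,M_1]$,
\[
R(M)-N(1-M)\le\frac NL=\frac{2N}{(2N-3)K(K-1)}\le\frac2{K(K-1)} .
\]

\section{Conclusion}
For $2N\le K\le N(N+1)/2$, we have extended the exact cache-rate tradeoff from $[0,1/K]$ to $[0,M_1]$, with no restriction on the coding scheme. At $M=1/K$ its slope changes from $-N$ to $-N(K-1)/(K+1)$. For $N\ge3$ and $K>N(N+1)/2$, our upper and lower bounds on $(1/K,M_1]$ do not coincide, although they differ by at most the amount in Theorem~\ref{thm:4}. We leave open the exact rate in that case, and also whether $M_1$ is a corner point in the case of Theorem~\ref{thm:3}.

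\end{document}
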